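# How Long Does a Zero-Mean Neural Network Stay Random?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dunbar and Aaronson showed that wide random networks have nearly independent outputs when their activation function is nonlinear with zero Gaussian mean. We determine how many layers this approximation survives at width $n$, for every such Lipschitz activation. Their three examples behave differently: the lifetime is at least exponential in $n$ for tanh, of order $\log n$ for shifted GeLU, and of order $n^{1/3}$ for shifted ReLU. In the last case, inputs collapse onto one common output at independent random depths, whose law we identify. A fixed input prefix can cause this collapse much earlier. At every depth $1\ll L\ll n^{1/3}$, the shortest prefix that makes the output bits nearly constant has length $\big(\sqrt{2(\pi-2)(\pi-1)^3}+o(1)\big)\,n/L$, and one backward pass finds such a prefix. Tanh networks have no such prefix of length $o(n)$.

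## 1 Introduction

To measure what interpretability can find in a model, it helps to have a model in which there should be nothing to find. The computational no-coincidence conjecture (Neyman, 2025) uses random reversible circuits for this purpose. Dunbar and Aaronson (2025) proposed using random neural networks whose activation $\sigma$ is nonlinear and satisfies $\mathbb E_{z\sim\mathcal N(0,1)}[\sigma(z)]=0$. They showed that the outputs are then nearly independent, provided the depth is large and the width is large enough for that depth. Tanh meets the criterion, and so do ReLU and GeLU after subtracting their means.

The criterion only concerns preactivations of variance exactly 1, and at finite width the variance fluctuates. This raises two questions. How many layers does a network of given width stay near variance 1? And can someone who sees the weights push it away sooner?

Theorem 3.1 answers the first question for every Lipschitz activation. The most interesting case is shifted ReLU, whose variance map is exactly tangent to the diagonal. At depth $tn^{1/3}$, its output bits are nearly constant on a fraction $F(t)$ of the inputs and independent on the rest (Theorem 4.1). Here $F$ is the distribution function of the explosion time of an explicit diffusion.

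Our main result, Theorem 5.1, answers the second question for shifted ReLU. Take any depth $1\ll L\ll n^{1/3}$. This range includes the logarithmic depth proposed by Dunbar and Aaronson, and throughout it the outputs on fixed inputs are nearly independent. Nevertheless, fixing the first $k$ input bits can determine almost all of the output bits. The threshold is sharp:
$$k=\kappa_*\frac nL,\qquad \kappa_*=\sqrt{2(\pi-2)(\pi-1)^3}\approx4.74 .$$
The lower bound holds against an attacker who knows every weight and has unlimited time.

The variance map is a standard tool at infinite width (Poole et al., 2016), and Roberts et al. (2022) already identify half-stable fixed points in that setting. At finite width, sharp Gaussian approximations are known for fixed depth (Favaro et al., 2025; Nica & Ortmann, 2026). For growing depth, the established scale is $L\asymp n$, both for critically tuned ReLU and tanh (Hanin, 2024) and for width-dependent activations, whose covariance diffusions can explode (Li et al., 2022). The exponent $1/3$ for a single noisy map near a tangency is classical in the theory of intermittency (Eckmann et al., 1981; Hirsch et al., 1982). Our contribution on that scale is the joint law across inputs and the resulting collapse.

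Universal triggers have been found experimentally in trained models (Wallace et al., 2019; Tao et al., 2022), and backdoors can be planted undetectably (Goldwasser et al., 2022; Bogdanov et al., 2026). For unmodified random networks, the closest theorems we know construct a separate adversarial perturbation for each input (Bartlett et al., 2021; Montanari & Wu, 2023). We know of no earlier sharp threshold for a universal trigger in such a network.

## 2 Problem Setup

Write $\langle g\rangle$ for the expectation of $g(z)$ under $z\sim\mathcal N(0,1)$. Throughout, $\sigma$ is Lipschitz and nonlinear, with $\langle\sigma\rangle=0$ and $\langle\sigma^2\rangle=1$. The matrices $W_1,W_2,\dots$ are $n\times n$ with independent $\mathcal N(0,1/n)$ entries. For an input $x$ with $|x|^2=n$, set
$$h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sigma(z_\ell).$$
This is the tuning of Dunbar and Aaronson, with the weight variance absorbed into $\sigma$. The depth-$L$ network has output $z_{L+1}$ and output bits $f(x)=\operatorname{sign}z_{L+1}(x)\in\{\pm1\}^n$.

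Define
$$G_\ell(x,x')=\frac{h_\ell(x)\cdot h_\ell(x')}n,\qquad q_\ell(x)=G_\ell(x,x),\qquad \rho_\ell(x,x')=\frac{G_\ell(x,x')}{\sqrt{q_\ell(x)q_\ell(x')}}.$$
Given the first $\ell$ layers, the $n$ coordinates of $z_{\ell+1}$ are independent centered Gaussian processes with covariance $G_\ell$. Hence
$$q_{\ell+1}=V(q_\ell)+\xi_\ell,\qquad V(q)=\langle\sigma(\sqrt q\,z)^2\rangle, \tag{1}$$
where $\xi_\ell$ is a martingale difference. While $q_\ell$ is bounded, $\xi_\ell$ has conditional variance $O(1/n)$ and conditional fourth moment $O(1/n^2)$. At $q_\ell=1$ its variance is $\nu^2/n$, where $\nu^2=\langle\sigma^4\rangle-1>0$.

The map $V$ is analytic on $(0,\infty)$, with $V^{(j)}(1)=2^{-j}\langle\sigma^2\,\mathrm{He}_{2j}\rangle$. In particular $V'(1)\ge-1/2$. Either $V$ is the identity, in which case we put $p=\infty$, or
$$V(1+y)=1+y+by^p+O(|y|^{p+1})$$
for some integer $p\ge1$ and some $b\ne0$.

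For shifted ReLU,
$$\sigma(z)=\sqrt a\,\big(z+|z|-\sqrt{2/\pi}\big),\qquad a=\frac{\pi}{2(\pi-1)}\approx0.733 .$$
Homogeneity gives
$$\sigma(\sqrt q\,z)=\sqrt q\,\sigma(z)+\mu(q),\qquad \mu(q)=\frac{\sqrt q-1}{\sqrt{\pi-1}},\qquad V(q)=q+\mu(q)^2. \tag{2}$$
Thus $p=2$ and $b=1/(4(\pi-1))$.

All limits are as $n\to\infty$, and "with high probability" means with probability tending to 1. The symbols $O_P$ and $o_P$ denote bounds in probability. Positive constants $K$ and $c$ may change from line to line.

## 3 Lifetimes

In this section and the next, we consider a fixed number of inputs $x_\alpha$ with $|\rho_0(x_\alpha,x_\beta)|\le\bar\rho$ for $\alpha\neq\beta$, where $\bar\rho\in(0,1)$ is fixed. Let $\varepsilon>0$ be a small enough constant, depending on $\sigma$ and $\bar\rho$. The *lifetime* of an input is
$$\tau(x)=\min\{\ell:|q_\ell(x)-1|>\varepsilon\}.$$

**Theorem 3.1.** *Exactly one of the following cases holds.*

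*(a) If $p$ is odd and $b<0$, then $\tau\ge e^{cn}$ with high probability.*

*(b) If $p=1$ and $b>0$, then $\tau=\dfrac{\log n}{2\log(1+b)}+O_P(1)$.*

*(c) If $2\le p<\infty$ and (a) does not apply, then the variables $n^{-(p-1)/(p+1)}\tau(x_\alpha)$ converge jointly in distribution to independent copies of the explosion time $T$ of*
$$dX=bX^p\,dt+\nu\,dB,\qquad X(0)=0. \tag{3}$$

*(d) If $p=\infty$, then $\tau/n$ and $n/\tau$ are $O_P(1)$.*

*Suppose also that $L\to\infty$ and, in the respective cases, $\log L=o(n)$, $(1+b)^L=o(\sqrt n)$, $L=o(n^{(p-1)/(p+1)})$, or $L=o(n)$. Then $G_L\to I$ in probability. Consequently, any fixed number of output coordinates on these inputs converge in total variation to independent standard Gaussians.*

Tanh is in case (a), and shifted GeLU is in case (b) with $b\approx0.062$ (Appendix A). Shifted ReLU is in case (c). The independence in (c) holds even though the inputs start correlated and pass through the same weights. The other cases use standard arguments and complete the classification.

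### 3.1 Accurate Layers

Since $|\sigma(z)|\le K(1+|z|)$, Bernstein's inequality gives, conditionally on the first $\ell$ layers and for $0<\eta\le1$,
$$\Pr\Big[\,|G_{\ell+1}(x,x')-\mathbb E\,G_{\ell+1}(x,x')|>\eta\sqrt{(1+q_\ell(x))(1+q_\ell(x'))}\,\Big]\le2e^{-cn\eta^2}. \tag{4}$$
If $\log L=o(n)$, we can choose $\eta=\eta_n\to0$ so that with high probability none of these deviations occurs in the first $L$ layers. We then call the layers *accurate*.

Let $u,v$ be unit vectors in Gaussian $L^2$, with normalized Hermite coefficients $u_j,v_j$. For standard Gaussians $g,g'$ of correlation $\rho$, Mehler's formula gives
$$\mathbb E[u(g)v(g')]=\mathcal C_{u,v}(\rho):=\sum_ju_jv_j\rho^j .$$
Put $\sigma_q(z)=\sigma(\sqrt q z)/\sqrt{V(q)}$. Suppose the layers are accurate, and the variances $q,q'$ of two inputs at layer $\ell$ both lie in a range where $1+q\le KV(q)$. Then for any unit $u,v$,
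$$\rho_{\ell+1}=\mathcal C_{u,v}(\rho_\ell)+O\big(\|\sigma_q-u\|+\|\sigma_{q'}-v\|+\eta_n\big). \tag{5}$$
This gives a robust form of the decay proved by Dunbar and Aaronson.

**Lemma 3.1.** *There is $\vartheta<1$ with the following property. If the layers are accurate and two inputs have variances within $\varepsilon'\le\varepsilon$ of 1 before layer $\ell$, then $|\rho_\ell|\le\vartheta^\ell+K(\varepsilon'+\eta_n)$.*

*Proof.* The series $\mathcal C_{\sigma,\sigma}$ has nonnegative coefficients summing to 1. It has no constant term and is not linear. So $|\mathcal C_{\sigma,\sigma}(\rho)|\le\vartheta|\rho|$ on $[-\bar\rho,\bar\rho]$, where $\vartheta=\mathcal C_{\sigma,\sigma}(\bar\rho)/\bar\rho<1$. Also $\|\sigma_q-\sigma\|\le K|q-1|$. By (5), $|\rho_{j+1}|\le\vartheta|\rho_j|+K(\varepsilon'+\eta_n)$ whenever $|\rho_j|\le\bar\rho$. For small $\varepsilon$ this keeps $|\rho_j|\le\bar\rho$, and iterating proves the claim. ∎

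### 3.2 Escape

Write $y_\ell=q_\ell-1$. Call a side of 0 *repelling* if the drift $by^p$ points away from 0 on that side.

**Lemma 3.2.** *Let $2\le p<\infty$. Suppose that at a stopping time before $\tau$, the chain $y_\ell$ is on a repelling side with $|y_\ell|\ge y_*>0$. With conditional probability at least $1-K/(ny_*^{p+1})$, it leaves $[-\varepsilon,\varepsilon]$ through that side within $Ky_*^{1-p}$ further layers.*

*Proof.* By reflection, assume the side is positive. The drift is at least $|b|y^p/2$ on $[0,\varepsilon]$. Start from a value $y$, and stop on leaving $[y/2,\min(2y,\varepsilon)]$ or after $m=\lceil2^{p+2}y^{1-p}/|b|\rceil$ layers.

By Doob's inequality, the accumulated noise stays below $y/2$ in absolute value, except with probability $Km/(ny^2)\le K/(ny^{p+1})$. If it does, the chain cannot leave downward. It also cannot remain for $m$ layers, since the drift would total at least $2y$. So it leaves upward.

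Repeat until the chain exceeds $\varepsilon$. The starting value at least doubles at each stage, so the durations and the failure probabilities are both bounded by geometric series. ∎

### 3.3 Proof of Theorem 3.1

In each case we also show that $\max_{\ell\le L}|y_\ell|\to0$ in probability for the stated range of $L$. Lemma 3.1 then gives $G_L\to I$, and conditional Gaussianity gives the total variation statement.

*Case (a).* Since $V'(1)\ge-1/2$, we have $|V(q)-1|<|q-1|$ for $0<|q-1|\le\varepsilon$. Thus $V$ maps each interval $[1-\varepsilon',1+\varepsilon']$ with $\varepsilon'\le\varepsilon$ into its interior. By (4), the chance of leaving this interval in one step is at most $2e^{-c(\varepsilon')n}$. A union bound proves both claims.

*Case (b).* Let $\lambda=1+b$. Koenigs' theorem gives an analytic $\varphi$ near 1 with $\varphi(1)=0$, $\varphi'(1)=1$ and $\varphi\circ V=\lambda\varphi$. Put $U_\ell=\sqrt n\,\lambda^{-\ell}\varphi(q_\ell)$. If the first $n$ layers are accurate, then
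$$\max_{j\le\ell\le\tau\wedge n}|U_\ell-U_j|\le K\sum_{\ell\ge j}\lambda^{-\ell}\sqrt n\,|\xi_\ell|\,\mathbf 1_{\ell<\tau}.$$
The right side has mean $O(\lambda^{-j})$. For fixed $j$, the central limit theorem gives $U_j\Rightarrow\mathcal N(0,\nu^2\sum_{i=1}^j\lambda^{-2i})$. Take $j$ large. With probability as close to 1 as we wish, $|y_\ell|$ is then within a constant factor of $\lambda^\ell/\sqrt n$ for all $j\le\ell\le\tau\wedge n$. Both claims follow.

*Case (c).* Put $\delta=n^{-1/(p+1)}$ and $N=\delta^{1-p}=n\delta^2$. Let $\tilde\xi_{\ell,\alpha}=\xi_\ell(x_\alpha)$ until $|y_\ell(x_\alpha)|$ first exceeds $\sqrt\delta$. From then on, let it be a fresh $\mathcal N(0,\nu^2/n)$ variable.

These martingale differences have conditional variance $(\nu^2+o(1))/n$ and conditional fourth moment $O(n^{-2})$. Before replacement, the conditional covariance for $\alpha\ne\beta$ is $1/n$ times a continuous function of the pair's Gram matrix, and this function vanishes at $I$. By Lemma 3.1, these covariances sum to $o_P(N/n)$ over $O(N)$ layers. The martingale functional central limit theorem (Ethier & Kurtz, 1986, Theorem 7.1.4) shows that the processes
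$$B^n_\alpha(t)=\frac1{\nu\delta}\sum_{\ell<\lfloor Nt\rfloor}\tilde\xi_{\ell,\alpha}$$
converge to independent Brownian motions. By Skorokhod's representation, we may take the convergence to be almost sure and locally uniform.

Let $X^n_\alpha(t)=y_{\lfloor Nt\rfloor}(x_\alpha)/\delta$. While this process is bounded, (1) reads
$$X^n_\alpha(t)=\nu B^n_\alpha(t)+b\int_0^tX^n_\alpha(u)^p\,du+o(1).$$
By Gronwall's inequality, $X^n_\alpha$ converges to a solution $X_\alpha$ of (3), uniformly on compact subsets of $[0,T_\alpha)$. These solutions are independent. This gives $\liminf\tau(x_\alpha)/N\ge T_\alpha$, as well as the claim for $L=o(N)$.

By Feller's test (Karatzas & Shreve, 1991, Section 5.5), $T_\alpha$ is almost surely finite and the explosion is toward a repelling side. So $X^n_\alpha$ leaves $[-M,M]$ by time $T_\alpha+o(1)$. It does so through a repelling side with limiting probability tending to 1 as $M\to\infty$. Lemma 3.2 with $y_*=M\delta$ bounds the remaining lifetime by $KM^{1-p}N$, except with probability $KM^{-p-1}$. Letting $M\to\infty$ finishes this case.

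*Case (d).* Here $y_{\ell\wedge\tau}$ is a martingale, and its increments before $\tau$ have conditional variance between $c/n$ and $K/n$. Doob's inequality gives $\Pr[\max_{j\le\ell}|y_j|>\varepsilon']\le K\ell/(n\varepsilon'^2)$ for $\varepsilon'\le\varepsilon$. Conversely, take $\ell=\lceil tn\rceil$ with $t$ fixed. The fourth moment bound gives $\mathbb E\max_{j<\ell\wedge\tau}\xi_j^2=o(1)$. Therefore
$$c\,\mathbb E[\ell\wedge\tau]/n\le\mathbb E\,y_{\ell\wedge\tau}^2\le2\varepsilon^2+o(1),$$
and $\Pr[\tau>tn]\le K/t+o(1)$. ∎

## 4 Condensation

For shifted ReLU we can say what happens after the lifetime ends. Let $F(t)=\Pr[T\le t]$, where $T$ is the explosion time of (3) with
$$p=2,\qquad b=\frac1{4(\pi-1)},\qquad \nu^2=\frac{5\pi^2-8\pi-4}{(\pi-1)^2}.$$
Appendix B shows that $F$ is continuous, that $0<F(t)<1$ for $0<t<\infty$, and that $\mathbb E\,T\approx10.7$.

**Theorem 4.1.** *Let $\sigma$ be shifted ReLU. Suppose $L\to\infty$, $\log L=o(n)$ and $L/n^{1/3}\to t\in[0,\infty]$. Then, jointly over $\alpha\ne\beta$,*
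$$\rho_L(x_\alpha,x_\beta)\Rightarrow I_\alpha I_\beta,$$
*where the $I_\alpha$ are independent Bernoulli variables with mean $F(t)$.*

To describe the whole function, define the *bias* of a prefix $s\in\{\pm1\}^k$ by
$$A(s)=\frac1n\big|\mathbb E_r\,f(s,r)\big|^2,$$
where $r$ is uniform in $\{\pm1\}^{n-k}$. The bias is near 0 when most output bits are balanced. It is near 1 when almost all completions of $s$ give almost the same output.

**Corollary 4.1.** *In the setting of Theorem 4.1, the empty prefix satisfies $A(\varnothing)\to F(t)^2$ in probability.*

*Proof.* Conditional Gaussianity gives
$$\tfrac1nf(x)\cdot f(x')=\tfrac2\pi\arcsin\rho_L(x,x')+O_P(n^{-1/2}). \tag{6}$$
The bias is the average of the left side over $x$ and $x'$. Applying Theorem 4.1 to four independent uniform inputs gives $\mathbb EA\to F(t)^2$ and $\mathbb EA^2\to F(t)^4$. ∎

*Proof of Theorem 4.1.* Theorem 3.1 covers $t=0$, so let $t>0$. Use the coupling from case (c), and put $I_\alpha=\mathbf 1\{T_\alpha<t\}$. Almost surely $T_\alpha\ne t$. We may assume that the layers are accurate.

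If $I_\alpha=0$, then $q_\ell(x_\alpha)=1+o_P(1)$ uniformly for $\ell\le L$.

If $I_\alpha=1$, then with high probability the variance exceeds $1+\varepsilon$ at a layer $\tau$ with $L-\tau\to\infty$. By (2), $V(q)\ge(1+c)q$ for all $q\ge1+\varepsilon$, so the variance then grows geometrically. As $q\to\infty$, the function $\sigma_q$ converges in $L^2$ to $\sigma_\infty=\sqrt2\,\mathrm{ReLU}$.

Fix $j$ and apply (5) to the last $j$ layers. There are three possibilities for a pair of inputs.

- If neither input has escaped, Lemma 3.1 gives $\rho_L\to0$.
- If exactly one has escaped, the limiting map is $\mathcal C_{\sigma,\sigma_\infty}$. Since $\langle\sigma\rangle=0$ and $\langle\sigma_\infty\rangle^2=1/\pi$, Cauchy–Schwarz gives $|\mathcal C_{\sigma,\sigma_\infty}(\rho)|\le\sqrt{1-1/\pi}\,|\rho|$. Hence $|\rho_L|\le(1-1/\pi)^{j/2}+o_P(1)$.
- If both have escaped, the limiting map is the ordinary ReLU kernel $\mathcal C$, with $\mathcal C(1)=1$ and $\mathcal C'(\rho)=1-\arccos(\rho)/\pi$ (Cho & Saul, 2009). It is increasing and lies above the diagonal on $[-1,1)$. Hence $\rho_L\ge\mathcal C^{\circ j}(-1)-o_P(1)$, and $\mathcal C^{\circ j}(-1)\to1$.

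Letting $j\to\infty$ proves the theorem. ∎

## 5 Triggers

Below depth $n^{1/3}$, a typical input does not escape. We now ask how many bits must be fixed so that almost every completion does.

The following backward pass defines our candidate prefix. Let $\mathbf 1$ be the all-ones vector, put $J=\lceil\sqrt L\rceil$, and set
$$v_J=\mathbf 1,\qquad v_j=\mathbf 1+\sqrt a\,W_{j+1}^\top v_{j+1},\qquad w=W_1^\top v_1. \tag{7}$$
Let $s^*$ consist of the signs of the first $k$ entries of $w$.

**Theorem 5.1.** *Let $\sigma$ be shifted ReLU. Suppose $L\to\infty$, $L=o(n^{1/3})$ and $kL/n\to\kappa\in(0,\infty)$. Let $\kappa_*=\sqrt{2(\pi-2)(\pi-1)^3}$.*

*(i) If $\kappa<\kappa_*$, then $\max_{s\in\{\pm1\}^k}A(s)\to0$ in probability.*

*(ii) If $\kappa>\kappa_*$, then $A(s^*)\to1$ in probability.*

*In contrast, let $\sigma$ be tanh or any other activation in case (a) of Theorem 3.1. Then $\max_sA(s)\to0$ in probability whenever $k=o(n)$, $L\to\infty$ and $\log L=o(n)$.*

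**Corollary 5.1.** *Fix $\theta\in(0,1)$. For shifted ReLU with $1\ll L\ll n^{1/3}$, the shortest prefix with bias at least $\theta$ has length $(\kappa_*+o_P(1))\,n/L$.*

*Proof.* By convexity, one of the two one-bit extensions of $s$ has bias at least $A(s)$. So the maximum bias is nondecreasing in $k$, and Theorem 5.1 locates its jump. ∎

The difficulty is that the prefix may depend on the weights. Controlling one input at a time gives a failure exponent of order $n/L^3$, far too small for a union bound over $2^k$ prefixes. We instead follow $k$ completions at once. After subtracting an explicit linear term, their joint fluctuations become small enough for the union bound. The linear term then determines $\kappa_*$.

### 5.1 Many Completions at Once

Until the last step of Section 5.3, assume the shifted ReLU hypotheses of Theorem 5.1. We use two standard facts.

First, let $(Y_i,Y_i')_{i\le n}$ be independent copies of a pair of random vectors of dimension at most $k\le n$. Suppose their projections on unit vectors have subgaussian norms at most $B$ and $B'$. With probability at least $1-e^{-5k}$,
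$$\Big\|\frac1n\sum_iY_iY_i'^\top-\mathbb E\,Y_1Y_1'^\top\Big\|\le KBB'\sqrt{k/n}. \tag{8}$$
This is Bernstein's inequality on a pair of $1/4$-nets (Vershynin, 2018, Sections 2.8 and 4.4).

Second, if $Q$ is a locally Lipschitz function of a standard Gaussian vector, then for $j\ge2$,
$$\|Q-\mathbb EQ\|_{L^j}\le K\sqrt j\,\big\||\nabla Q|\big\|_{L^j} \tag{9}$$
(Pisier, 1986). In particular, Lipschitz functions are subgaussian.

Draw independent uniform suffixes $r_1,\dots,r_k$, and write $x_\alpha=(s,r_\alpha)$. The same suffixes are used for every $s$. By (8), with high probability the matrix $(r_\alpha\cdot r_\beta/n)$ is within $1/4$ of $I$ in operator norm. We work on this event.

Fix a constant $M$, on which other constants may now depend. Call $\alpha$ *active at layer $\ell$* if $|q_j(x_\alpha)-1|\le M/L$ for all $j\le\ell$.

As in nonlinear random matrix theory (Pennington & Worah, 2017), we split the activation into its linear part, its mean and a remainder:
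$$h_{\ell+1}=\sqrt a\,W_{\ell+1}h_\ell+\mu(q_\ell)\mathbf 1+\psi_\ell,\qquad \psi_\ell=\sqrt a\,\big(|z_{\ell+1}|-\sqrt{2q_\ell/\pi}\,\mathbf 1\big). \tag{10}$$
The absolute value here is taken entrywise. Collect the remainders in
$$e_0=0,\qquad e_{\ell+1}=\sqrt a\,W_{\ell+1}e_\ell+\psi_\ell. \tag{11}$$

Let $H_\ell$, $E_\ell$ and $\Psi_\ell$ be the matrices whose columns are $h_\ell(x_\alpha)/\sqrt n$, $e_\ell(x_\alpha)/\sqrt n$ and $\psi_\ell(x_\alpha)/\sqrt n$, for $\alpha$ active at layer $\ell$. With $\alpha,\beta$ ranging over the same indices, put
$$R_\ell=\max_\alpha\Big(\sum_{\beta\ne\alpha}G_\ell(x_\alpha,x_\beta)^2\Big)^{1/2}.$$
All norms and maxima are 0 if no index is active. We compare these quantities with
$$d_\ell=\sqrt k\,\big(L^{-1}+L^{-1/2}\,0.95^\ell\big).$$
Since $k\asymp n/L$ and $L^3=o(n)$,
$$\min_\ell d_\ell\to\infty,\qquad d_{\ell+1}\ge0.95\,d_\ell,\qquad\sum_{\ell\le L}d_\ell^2=O(k/L). \tag{12}$$

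**Lemma 5.1.** *There is a deterministic $\omega_n\to0$ such that with high probability, for every prefix $s$ and every $\ell\le L$,*
$$\|H_\ell\|\le Kd_\ell,\qquad \|E_\ell\|+R_\ell\le\omega_nd_\ell. \tag{13}$$

*Proof.* Fix $s$ and condition on the first $\ell$ layers. Let $(z_\alpha)$ be the next preactivations of a single neuron on the active inputs. This vector is Gaussian with covariance $H_\ell^\top H_\ell$. We apply (8) at most $O(k^2)$ times for each prefix and layer, so with high probability all applications succeed. Note that $\sqrt{k/n}=O(L^{-1/2})$.

*Linear parts.* By (8), multiplying $H_\ell$ or $E_\ell$ by $W_{\ell+1}$ increases its norm by a factor of at most $1+o(1)$. Deleting inactive columns cannot increase a norm. As $\sqrt a<0.9$ and $|\mu(q_\ell)|\le K/L$, equations (10) and (11) give
$$\|H_{\ell+1}\|\le0.9\|H_\ell\|+\|\Psi_\ell\|+Kd_\ell,\qquad\|E_{\ell+1}\|\le0.9\|E_\ell\|+\|\Psi_\ell\|. \tag{14}$$

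*Remainders.* Suppose each $\phi_\alpha(z_\alpha)$ has variance $O(1)$ and is orthogonal to $1$ and $z_\alpha$. Mehler's formula bounds the covariance of $\phi_\alpha$ and $\phi_\beta$ by $K\rho_\ell(x_\alpha,x_\beta)^2$ in absolute value. Summing along rows gives
$$\big\|\operatorname{Cov}\big((\phi_\alpha(z_\alpha))_\alpha\big)\big\|\le K(1+R_\ell^2). \tag{15}$$
This applies to a neuron's vector of remainders. That vector is centered and has subgaussian norm at most $K\|H_\ell\|$, by (9). So (8) gives
$$\|\Psi_\ell\|\le K\big(1+R_\ell+L^{-1/4}\|H_\ell\|\big). \tag{16}$$

*Off-diagonal entries.* By (2), for inputs with variances $q,q'$,
$$\mathbb E\,G_{\ell+1}=\sqrt{qq'}\,\mathcal C_{\sigma,\sigma}(\rho_\ell)+\mu(q)\mu(q').$$
Moreover $|\mathcal C_{\sigma,\sigma}(\rho)|\le(a+(1-a)|\rho|)|\rho|$. So for an active pair with $|G_\ell|\le1/2$, we have $|\mathbb E\,G_{\ell+1}|\le0.9|G_\ell|+K/L^2$.

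By the scalar case of (8), each entry is within $KL^{-1/2}$ of its mean. The bound $|G_\ell|\le1/2$ holds initially, and so it persists for all active pairs.

Now apply (8) with $Y=\sigma(z_\alpha)$ and $Y'=(\sigma(z_\beta))_\beta$. Their subgaussian norms are at most $K$ and $K(\|H_\ell\|+\sqrt k/L)$. This yields
$$R_{\ell+1}\le0.9R_\ell+KL^{-1/2}\big(\|H_\ell\|+d_\ell\big). \tag{17}$$

*Solving the inequalities.* Initially $\|H_0\|^2\le k^2/n+5/4=O(d_0^2)$ and $R_0\le k^{3/2}/n+1/4=o(d_0)$. Let $H^*,E^*,R^*$ be the maxima over $\ell\le L$ of $\|H_\ell\|/d_\ell$, $\|E_\ell\|/d_\ell$ and $R_\ell/d_\ell$. Define $\Psi^*$ in the same way over $\ell<L$. Since $0.9<0.95$, equations (12), (14), (16) and (17) imply
$$H^*\le K(1+\Psi^*),\qquad E^*\le K\Psi^*,\qquad R^*\le o(1)(1+H^*),\qquad\Psi^*\le KR^*+o(1)(1+H^*).$$
The $o(1)$ terms are deterministic and do not depend on $s$. Hence $H^*=O(1)$ and the other three are $o(1)$. ∎

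### 5.2 A Linear Predictor

Put $\gamma=\langle z\sigma(z)^2\rangle=2a\sqrt{2/\pi}$, and define the residual noise
$$\zeta_\ell=\xi_\ell-\frac\gamma n\,\mathbf 1^\top W_{\ell+1}(h_\ell-e_\ell).$$

**Lemma 5.2.** *Fix $\theta>0$. With high probability, for every prefix $s$, all but $\theta k$ indices $\alpha$ satisfy*
$$\Big|\sum_{j<\ell}\zeta_j(x_\alpha)\Big|\le\frac\theta L$$
*for every $1\le\ell\le L$ such that $\alpha$ is active at layer $\ell-1$.*

*Proof.* Fix $s$ and signs $c_\alpha\in\{\pm1\}$. Stop the sum for $\alpha$ when $\alpha$ becomes inactive, or when the sum first exceeds $\theta/L$ in absolute value. Stop all sums at the first layer where (13) fails for $s$, and at layer $L$ in any case. Call the final values $S_\alpha$.

Given the first $\ell$ layers, the next increment of $n\sum_\alpha c_\alpha S_\alpha$ is a sum of $n$ independent copies of the centered variable
$$Q=\sum_{\alpha\text{ not stopped}}c_\alpha\big[\sigma(z_\alpha)^2-V(q_\ell(x_\alpha))-\gamma z_\alpha+\gamma z'_\alpha\big].$$
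Here $z=H_\ell^\top g$ and $z'=E_\ell^\top g$ for a standard Gaussian vector $g$.

By (2) and the choice of $\gamma$, the first three terms in the bracket equal $\phi_\alpha(z_\alpha)+O(1/L)\,z_\alpha$, with $\phi_\alpha$ as in (15). Therefore
$$\operatorname{Var}Q\le Kk\big(1+R_\ell^2+L^{-2}\|H_\ell\|^2+\|E_\ell\|^2\big)=o(kd_\ell^2).$$
Also $|\nabla Q|\le Kd_\ell(\sqrt k+|z|)$, and $\||z|\|_{L^j}\le K\sqrt{jk}$. So (9) gives $\|Q\|_{L^j}\le Kj\sqrt k\,d_\ell$.

Take $\lambda=3L/(\theta^2n)$, so that $\lambda\sqrt k\,d_\ell=O(L^{-1/2})$. Expanding the exponential gives
$$\log\mathbb E\,e^{\lambda Q}\le\tfrac12\lambda^2\operatorname{Var}Q+\sum_{j\ge3}(K\lambda\sqrt k\,d_\ell)^j=o(\lambda^2kd_\ell^2),$$
uniformly in $\ell$ and in the earlier layers. Multiplying over neurons and layers and using (12),
$$\log\mathbb E\exp\Big(\lambda n\sum_\alpha c_\alpha S_\alpha\Big)\le o\big(n\lambda^2k^2/L\big)=o(k).$$

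If more than $\theta k$ sums exceed $\theta/L$ in absolute value, then $\lambda n\sum_\alpha c_\alpha S_\alpha\ge3k$ for some choice of signs. By Markov's inequality and a union bound over signs and prefixes, this has probability at most $4^ke^{-3k+o(k)}\to0$. Finally, by Lemma 5.1, with high probability no sum was stopped by a failure of (13). ∎

Define $w^{(j)}=a^{j/2}(W_{j+1}\cdots W_1)^\top\mathbf 1$, so that the vector in (7) is $w=\sum_{j<J}w^{(j)}$. Put
$$\Lambda_\ell(s)=\frac{\gamma L}n\sum_{j<\ell}w^{(j)}\cdot(s,0),\qquad X_\ell=L(q_\ell-1).$$

**Lemma 5.3.** *Fix $\theta>0$. With high probability, for every prefix $s$, all but $2\theta k$ of the inputs $x_\alpha$ satisfy*
$$\Big|X_\ell-\Lambda_\ell(s)-\frac bL\sum_{j<\ell}X_j^2\Big|\le2\theta \tag{18}$$
*for every $1\le\ell\le L$ such that $\alpha$ is active at layer $\ell-1$.*

*Proof.* By (1), $X_\ell=\frac bL\sum_{j<\ell}X_j^2+L\sum_{j<\ell}\xi_j+O(1/L)$. Lemma 5.2 handles the part $\zeta_j$ of $\xi_j$. For the other part, (10) and (11) give
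$$h_j-e_j=a^{j/2}W_j\cdots W_1x_\alpha+\sum_{i=1}^j\mu(q_{i-1})\,a^{(j-i)/2}\,W_j\cdots W_{i+1}\mathbf 1.$$
The prefix of $x_\alpha$ contributes exactly $\Lambda_\ell(s)$. To bound the rest, note that $\mathbb E(\mathbf 1^\top W_{j+1}\cdots W_{i+1}x)^2=|x|^2$ for any fixed $x$ and $i\le j$.

The suffix contributes at most $\frac{\gamma L}n\sum_{j<L}|w^{(j)}\cdot(0,r_\alpha)|$. This bound does not depend on $s$ and has mean $O(L/\sqrt n)=o(1)$. So with high probability it is below $\theta/2$ for all but $\theta k$ indices.

Since $|\mu(q_{i-1})|\le K/L$, the remaining terms contribute at most
$$\frac Kn\sum_{1\le i\le j<L}a^{(j-i)/2}\,\big|\mathbf 1^\top W_{j+1}\cdots W_{i+1}\mathbf 1\big|.$$
This bound depends on neither $s$ nor $\alpha$, and it also has mean $O(L/\sqrt n)$. ∎

**Lemma 5.4.** *We have $\max_{s,\ell\le L}|\Lambda_\ell(s)|=O_P(1)$ and $\max_{s,\,J\le\ell\le L}|\Lambda_\ell(s)-\Lambda_J(s)|=o_P(1)$. Moreover, in probability,*
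$$\max_s|\Lambda_J(s)|=\Lambda_J(s^*)\to x_*:=\frac{\kappa}{b\kappa_*}.$$

*Proof.* Each entry of $w^{(j)}$ has mean 0 and variance $a^j$. Hence $\mathbb E\,\frac Ln\sum_{i\le k}|w^{(j)}_i|\le Ka^{j/2}$. Summing over $j\ge0$ and over $j\ge J$ proves the first two claims.

Given $v_{j+1}$, the entries of $v_j$ are independent $\mathcal N(1,a|v_{j+1}|^2/n)$ variables. So $|v_j|^2/n$ equals $1+a|v_{j+1}|^2/n$, up to an error of mean absolute value $O(n^{-1/2})$. As $a<1$ and $J\to\infty$, we get $|v_1|^2/n\to1/(1-a)$ in probability.

Given $v_1$, the entries of $w$ are independent $\mathcal N(0,|v_1|^2/n)$ variables. By the law of large numbers,
$$\Lambda_J(s^*)=\frac{\gamma L}n\sum_{i\le k}|w_i|\to\gamma\kappa\sqrt{\frac2{\pi(1-a)}}=\frac{2\kappa}{(\pi-1)\sqrt{1-a}}.$$
This equals $x_*$, because $2(\pi-1)^2\sqrt{1-a}=\kappa_*$. ∎

### 5.3 Proof of Theorem 5.1

Take $M$ large and $\theta<1/4$ small. We work on the event $\max_{s,\ell}|\Lambda_\ell(s)|\le M-1$, whose probability can be made arbitrarily close to 1 by Lemma 5.4. During the first $J$ layers, the quadratic term in (18) is at most $bM^2J/L=o(1)$. By induction, every input satisfying (18) is therefore active at layer $J$, and
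$$|X_J-\Lambda_J(s)|\le2\theta+o(1). \tag{19}$$

*Part (i).* Here $x_*<1/b$. Fix $x_1\in(x_*,1/b)$, and require $3\theta<x_1-x_*$ and $M>x_1/(1-bx_1)$. For $\ell\ge J$, while the input remains active, (18) and Lemma 5.4 give
$$|X_\ell|\le x_1+\frac bL\sum_{J\le j<\ell}X_j^2 .$$
The increasing function $g(t)=x_1/(1-bx_1t)$ solves $g(t)=x_1+b\int_0^tg^2$. By induction, $|X_\ell|\le g(\ell/L)<M$ for $J\le\ell\le L$. So for every $s$, all but $2\theta k$ indices are still active at layer $L$.

Condition on the first $L$ layers, and let $Z_i=\frac1k\sum_{\alpha\text{ active}}f_i(x_\alpha)$. These variables are independent and bounded by 1. Since $\frac2\pi|\arcsin\rho|\le|\rho|$, Lemma 5.1 gives
$$\mathbb E\,Z_i^2\le\frac1k+\frac{2R_L}{\sqrt k}=o(1).$$
By Hoeffding's inequality, $\frac1n\sum_iZ_i^2\le\theta$ except with probability $e^{-c\theta^2n}$. As $k=o(n)$, this holds for all prefixes at once. Thus the empirical bias
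$$\hat A(s)=\frac1n\Big|\frac1k\sum_{\alpha=1}^kf(s,r_\alpha)\Big|^2$$
is at most $(\sqrt\theta+2\theta)^2$ for every $s$. Since $\theta$ can be arbitrarily small and $M$ arbitrarily large, $\mathbb E\max_s\hat A(s)\to0$. Jensen's inequality over the suffixes gives $\mathbb E\max_sA(s)\le\mathbb E\max_s\hat A(s)$, which proves (i).

*Part (ii).* Here $x_*>1/b$. The suffixes are identically distributed and independent of the weights. So (19) and Lemma 5.4 show that $X_J(s^*,r)\to x_*$ in probability for a uniform suffix $r$.

The prefix $s^*$ depends only on $W_1,\dots,W_J$. From layer $J$ on, the variance of $(s^*,r)$ therefore follows the Markov chain (1). By Doob's inequality, the noise it accumulates up to layer $L\wedge\tau$ is $O_P(\sqrt{L/n})=o_P(1/L)$. By Gronwall's inequality, $X_{\lfloor tL\rfloor}\to x_*/(1-bx_*t)$ in probability for each $0<t<1/(bx_*)$.

Thus, for any fixed $M$, with high probability $y_\ell$ reaches $M/L$ before layer $L/(bx_*)$. Apply Lemma 3.2 with $y_*=M/L$. The variance exceeds $1+\varepsilon$ within $KL/M$ further layers, except with probability $KL^3/(nM^3)=o(1)$. This $K$ does not depend on $M$. Taking $M$ large, the input escapes upward by layer $(1-c)L$ with high probability.

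For two independent suffixes, both completions escape in this way. The last case in the proof of Theorem 4.1, applied to the layers after $J$, gives $\rho_L\to1$. By (6), $\mathbb EA(s^*)\to1$.

*Activations in case (a).* Use a fixed number $m$ of random suffixes. Choose $\eta_n\to0$ with $n\eta_n^2\gg k+\log L$. By (4), with high probability the layers are accurate for all $2^k$ prefixes at once. The invariant intervals from case (a) and Lemma 3.1 then give $G_L\to I$ uniformly in $s$. The last step of part (i) now applies with $m$ completions and $\mathbb EZ_i^2\le1/m+o(1)$. It gives $\limsup\mathbb E\max_sA(s)\le1/m$, and $m$ is arbitrary. ∎

## 6 Conclusion

Zero Gaussian mean decides whether a wide network decorrelates its inputs, and the shape of the variance map at 1 decides how long the Gaussian approximation lasts. For shifted ReLU it lasts for order $n^{1/3}$ layers. Even at logarithmic depth, an efficiently computable prefix covering a vanishing fraction of the input fixes almost all output bits. The resulting output is determined by the network, and the theorem gives the attacker no control over it.

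These results do not decide the neural no-coincidence conjecture, which Dunbar and Aaronson state for tanh. They do show that shifted ReLU cannot be substituted for tanh as a model of a random function.

We fixed the positions of the trigger in advance. The linear predictor suggests that an attacker who can choose them should use the largest entries of $w$. We have not extended Lemma 5.2 to this larger family of triggers.

**Conjecture 6.1.** *For shifted ReLU at depth $L=\Theta(\log n)$, the smallest number of freely chosen input bits whose values can force bias at least $1/2$ is $(\kappa_*+o_P(1))\,n/\big(L\sqrt{\pi\log L}\big)$.*

## A The Three Examples

*Tanh.* Since $z\tanh'(z)<\tanh(z)$ for $z>0$, we have $V'(1)=\langle z\sigma\sigma'\rangle<\langle\sigma^2\rangle=1$. So $p=1$ and $b<0$.

*Shifted GeLU.* Let $g(z)=z\Phi(z)$, where $\Phi$ is the standard normal distribution function. Gaussian integration by parts gives
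$$m_1(q):=\langle g(\sqrt qz)\rangle=\frac q{\sqrt{2\pi(1+q)}},$$
$$m_2(q):=\langle g(\sqrt qz)^2\rangle=\frac q4+\frac q{2\pi}\arcsin\frac q{1+q}+\frac{q^2}{\pi(1+q)\sqrt{1+2q}}.$$
The variance map is
$$V(q)=\frac{m_2(q)-2m_1(1)m_1(q)+m_1(1)^2}{m_2(1)-m_1(1)^2}.$$
Differentiating,
$$b=V'(1)-1=\frac{\frac1{3\sqrt3}-\frac18}{\frac\pi3+\frac1{2\sqrt3}-\frac14}\approx0.062 .$$

*Shifted ReLU.* The first four Gaussian moments of ReLU are $1/\sqrt{2\pi}$, $1/2$, $2/\sqrt{2\pi}$ and $3/2$. Centering and normalizing gives $\langle\sigma^4\rangle=(6\pi^2-10\pi-3)/(\pi-1)^2$. Subtracting 1 gives the value of $\nu^2$ in Section 4.

## B The Explosion Time

Let $p=2$ and $b>0$ in (3), so that $X$ explodes to $+\infty$.

By the strong Markov property, $T$ is the sum of the hitting time of 1 and an independent variable. That hitting time has no atoms, because Girsanov's theorem gives $\Pr[t<T,\ X(t)=1]=0$. Hence $F$ is continuous.

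Fix $t>0$. If $|B|$ stays small enough on $[0,t]$, then $X$ stays bounded there. If $\nu B\ge M$ on $[t/2,t]$, then $X(u)\ge M+b\int_{t/2}^uX^2$ on that interval until explosion, which forces $T\le t$ once $M>2/(bt)$. Both events have positive probability, so $0<F(t)<1$.

Finally, put $\beta=2b/(3\nu^2)$. The standard formula for a mean passage time gives
$$\mathbb E\,T=\frac2{\nu^2}\int_0^\infty\!\!\int_{-\infty}^ye^{\beta(u^3-y^3)}\,du\,dy .$$
The region $u<0$ contributes $\beta^{-2/3}\Gamma(4/3)^2$ to the double integral. The region $0<u<y$ contributes the same amount, by the substitution $u=sy$ and the beta integral. Therefore
$$\mathbb E\,T=4\,\Gamma(4/3)^2\Big(\frac3{2b\nu}\Big)^{2/3},$$
which is approximately $10.7$ for shifted ReLU.
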